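\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Limits on transporting treatment regimes\\
to more frequent visits in latent-state models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time latent-state model fitted to irregularly spaced clinic
visits defines an optimal treatment regime for every visit schedule,
including schedules that the study never used. We ask how well such a
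regime and its discounted value can be estimated from $n$ patients,
uniformly over all transition rates among $K$ latent states. The
measurement model is known and separates the states, and the study design
is known. The gaps between study visits have a bounded density that vanishes
below $\delta$ and is bounded away from zero just above $\delta$.
If the target schedule has spacing $s>\delta$, the minimax rate is
$n^{-1/2}$. If $s=\alpha\delta$ with $0<\alpha<1$, the rate is
$n^{-\alpha/2}$ up to logarithms, and it is at most
$n^{-\alpha/2}(\log n)^{K-2+\alpha(K-1/2)}$. This bound is the exact rate
for every $\alpha$ when $K=5$, the number of mood states in the model of
bipolar disorder of Xu, Laber, Staicu, and Severus. For general $K$ its
sharpness is a Diophantine question. For all but finitely many $\alpha$, the
bound is the exact rate if and only if $K$ is odd and the
Prouhet--Tarry--Escott problem has an ideal symmetric solution of size
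$K-1$ with distinct entries. This is so for $K=3,5,\ldots,13$ and, to our
knowledge, is open for $K=15$.
\end{abstract}

\section{Introduction}

A treatment regime recommends a treatment at each clinic visit on the basis
of what has been observed about the patient so far
\citep{murphy2003,robins2004,luckett2020}. Its value depends on how often
the patient is seen, and the clinic that adopts a regime may not keep the
schedule of the study that produced it. Extrapolation across monitoring
schedules is therefore a long-standing concern in precision medicine
\citep{robins2008}.

\citet{xu2020} proposed a model that is well suited to such extrapolation.
A patient moves among a few latent health states according to a
continuous-time Markov chain whose generator $Q(a)$ depends on the current
treatment $a$, and noisy measurements are taken at irregular visits. They
derive root-$n$ inference for the value of a regime under the visit process
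of the study, with the parameters restricted to a compact set. The
transition matrix over a gap of any length $t$ is $e^{tQ(a)}$, so one might
hope that root-$n$ accuracy extends to every other schedule. We determine
how far it extends uniformly in the generators.

With equally spaced visits there is a classical obstruction: different
generators can have the same exponential
\citep{speakman1967,singer1976,bladt2005}. Random visit times restore
identification \citep{duffie2004}, but identification does not supply a rate.
Ill-posedness of low-frequency data has been quantified for nonparametric
diffusions \citep{gobet2004}, whereas our model has a fixed number of
parameters. Finite-sample results for partially observable Markov decision
processes, such as those of \citet{hu2023} and \citet{zhang2026}, use one
discrete clock for both the data and the target. \citet{novikov2026} studies
changes of stage duration when the model is known. We know of no minimax
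rate for a change of schedule in the latent-state model.

We obtain three results, under the assumptions of Section 2. First, uniform
root-$n$ estimation is possible exactly when the target spacing $s$ exceeds
the shortest possible study gap $\delta$, and no bound on the transition
rates is then needed. Second, if $s=\alpha\delta$ with $\alpha<1$, the minimax
rate is $n^{-\alpha/2}$ up to logarithms, for every number of states $K$.
Third, we give a bound on the logarithmic factor and characterize when it is
attained. For all but finitely many $\alpha$, this happens if and only if
$K=2m+1$ and there are two different sets of $m$ positive integers with
\[
a_1^{2i}+\cdots+a_m^{2i}=b_1^{2i}+\cdots+b_m^{2i},
\qquad i=1,\ldots,m-1.
\]
For the five states of \citet{xu2020}, the identity $3^2+11^2=7^2+9^2$ gives
the exact rate $n^{-\alpha/2}(\log n)^{3+9\alpha/2}$ for every
$\alpha\in(0,1)$.

Several ingredients have precedents. The H\"older exponent $s/\delta$ is the
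one given by logarithmic convexity for backward evolution under a known
self-adjoint operator \citep{agmon1963}, and by perturbation bounds for
fractional powers of positive semidefinite matrices \citep{ando1988}.
Our generators are unknown and need not be normal, and this is the source of
the powers of $\log n$ that grow with $K$. The upper bounds use polynomial
interpolation in the manner of the power sum method of \citet{turan1984}.
The lower bounds combine the aliasing of \citet{speakman1967} with the
sensitivity of a Jordan block to its corner entry \citep{trefethen2005}.
The integer solutions that we use are all known.

Section 2 introduces the model and the minimax risks. Section 3 constructs
an estimator. Section 4 states the rates and the Diophantine
characterization. Section 5 works out the case of five states, and Section 6
concludes. The remaining proofs are in the appendices.

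\section{Setup and preliminary results}

We observe $n$ independent trajectories $\{(T^j,A^j,X^j)\}_{j=1}^J$, where
$J\ge2$ is fixed. Here $0=T^1<T^2<\cdots$ are visit times, $X^j$ is the
measurement at visit $j$, and $A^j\in\{1,\ldots,L\}$, $L\ge 2$, is the
treatment given on $[T^j,T^{j+1})$. On that interval the latent state
$M(t)\in\{1,\ldots,K\}$, $K\ge2$, evolves with generator $Q(A^j)$.
Write $M^j\triangleq M(T^j)$ and $\Delta^j\triangleq T^{j+1}-T^j$. The law of
$M^1$ is the row vector $\mu$. Given $M^1=k$, the measurement $X^1$ has density
$p_k^1$. For $j\ge2$, given $M^j=k$ and the past, $X^j$ has density
$p_k(\cdot\,|X^{j-1})$. We assume the following.
\begin{itemize}
\item[(A1)] Each gap $\Delta^j$ is drawn independently of everything that
precedes it from a known bounded density $g$. For some $\delta\ge0$ and $w>0$,
$g$ vanishes on $[0,\delta)$ and is bounded away from zero on
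$[\delta,\delta+w]$.
\item[(A2)] Treatments are drawn with known probabilities that depend only
on the observed history, and $P(A^1=a|X^1)$ is bounded away from zero.
\item[(A3)] The vector $\mu$ and the measurement densities are known, all
entries of $\mu$ are positive, and the $K^2$ densities
$p_k^1(x)p_\ell(x'|x)$ are linearly independent.
\end{itemize}
Assumption (A1) says that visits are irregular and that $\delta$ is the
shortest possible gap; exponential gaps have $\delta=0$. The linear
independence in (A3) holds in the Gaussian autoregressive model of
\citet{xu2020} if the first-visit laws are distinct and the pairs
$(\Psi_k,\Sigma_k)$ of autoregression and covariance matrices are distinct.
Indeed, distinct Gaussian densities are linearly independent, and this fact
can be applied first in $x'$, for almost every $x$, and then in $x$. Treating
these quantities as known strengthens our lower bounds and restricts our
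upper bounds.

The unknown parameter is $\mathbf Q=\{Q(1),\ldots,Q(L)\}$, which ranges over
all $L$-tuples of generators. In the target population the visits occur at
times $T^j=(j-1)s$, for a given $s>0$. A regime $\pi$ may be randomized and may
use the whole observed history. For a known nonconstant column vector
$u\in\mathbb R^K$ and a discount factor $\gamma\in(0,1)$, define
\[
V_{\mathbf Q}(\pi)\triangleq\E^\pi\sum_{j\ge1}\gamma^{j-1}u_{M^j},
\qquad
V^{\mathrm{opt}}_{\mathbf Q}\triangleq\sup_\pi V_{\mathbf Q}(\pi).
\]
Equivalently, the immediate utility is the posterior mean of $u_{M^j}$. The
minimax risks for estimating the optimal value and an optimal regime are
\[
R_n^{\mathrm{val}}\triangleq\inf_{\widehat V}\sup_{\mathbf Q}
\E\big|\widehat V-V^{\mathrm{opt}}_{\mathbf Q}\big|,
\qquad
R_n^{\mathrm{reg}}\triangleq\inf_{\widehat\pi}\sup_{\mathbf Q}
\E\big\{V^{\mathrm{opt}}_{\mathbf Q}-V_{\mathbf Q}(\widehat\pi)\big\}.
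\]
A statement about $R_n$ is asserted for both risks and for all sufficiently
large $n$. Positive constants $c$ and $C$ may change from line to line. They
may depend on $K,L,J,s,\gamma,u$ and the known quantities in (A1)--(A3), but
not on $n$ or $\mathbf Q$. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$.
The norm $\|\cdot\|$ is the maximum absolute row sum, and $r\triangleq K-1$.

The value depends on $\mathbf Q$ only through the matrices $e^{sQ(a)}$, and
it is defined for any stochastic matrices in their place.

\begin{lemma}\label{lem:value}
Let $P(a)$ and $P'(a)$, $a=1,\ldots,L$, be stochastic matrices with
$\max_a\|P(a)-P'(a)\|\le\epsilon$. Let $v(\theta)$ be the value of a regime
$\pi$ under the transition matrices $(1-\theta)P(a)+\theta P'(a)$. Then
$|v'|\le C\epsilon$ and $|v''|\le C\epsilon^2$ on $[0,1]$, uniformly in $\pi$.
\end{lemma}

\begin{proof}
The expectation $\E^\pi u_{M^j}$ is obtained by composing probability
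kernels, of which $j-1$ are latent transitions. Each differentiation replaces
one latent transition by a signed kernel of norm at most $\epsilon$. Thus
the $i$th derivative is at most $(j\epsilon)^i\|u\|$ in absolute value.
Multiply by $\gamma^{j-1}$ and sum over $j$.
\end{proof}

\section{Estimation of the transition rates}

The estimator matches local averages of $e^{tQ(a)}$ over gaps just above
$\delta$. It uses only the first two visits of each patient. For
$\lambda\ge1/w$ put
\[
h\triangleq\frac1{2K\lambda},\qquad
I_k\triangleq[\delta+kh,\ \delta+(k+1)h),\qquad
m_k^\lambda(Q)\triangleq\frac1h\int_{I_k}e^{tQ}\,dt,
\]
for $k=0,\ldots,2K-1$. These intervals lie in $[\delta,\delta+w]$. Define
\[
d_\lambda(Q,Q')\triangleq\max_k\|m_k^\lambda(Q)-m_k^\lambda(Q')\|.
\]

By (A3) and the duality between $L^1$ and $L^\infty$, there is a bounded
matrix-valued function $Y$ with
$\iint Y(x,x')\mu_kp_k^1(x)p_\ell(x'|x)\,dx'dx=e_ke_\ell^\T$ for all $k,\ell$,
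where $e_k$ is the $k$th coordinate vector. With $\mathbb P_n$ the empirical
measure, set
\[
\widehat m_k^\lambda(a)\triangleq\mathbb P_n\left\{
\frac{1(A^1=a)\,1(\Delta^1\in I_k)}{P(A^1=a|X^1)\,h\,g(\Delta^1)}\,
Y(X^1,X^2)\right\}.
\]
This is unbiased for $m_k^\lambda\{Q(a)\}$, and each entry has variance at
most $C/(nh)$. Hence
$\widehat d_{\lambda,a}(Q)\triangleq\max_k\|m_k^\lambda(Q)-\widehat m_k^\lambda(a)\|$
satisfies
\begin{equation}\label{eq:noise}
\E\,\widehat d_{\lambda,a}\{Q(a)\}^2\le C\lambda/n .
\end{equation}

The fitting criterion depends on the target spacing.
\begin{itemize}
\item[(i)] If $s<\delta$, measure time in units of $\delta$, so that
$\delta=1$. Let $\lambda^*$ solve $n=e^{2\lambda}\lambda^{2K-1}$, and use the
criterion $\widehat d_{\lambda^*,a}(Q)$.
\item[(ii)] If $s\ge\delta$, let $\lambda_i=2^i\max(1,1/w)$ for $i\ge0$, and
let $i_n$ be the first index with $s\lambda_{i_n}\ge\log n$. Use the criterion
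$\sum_{i=0}^{i_n}e^{-(s-\delta)\lambda_i/2}\,\widehat d_{\lambda_i,a}(Q)$.
\end{itemize}
Let $\widehat Q(a)$ be the first member of a fixed dense sequence of
generators that comes within $1/n$ of the infimum of the criterion. We
estimate the optimal value by $V^{\mathrm{opt}}_{\widehat{\mathbf Q}}$, and
take $\widehat\pi$ to be a regime within $1/n$ of optimal under
$\widehat{\mathbf Q}$. By Lemma \ref{lem:value}, both losses are at most
\begin{equation}\label{eq:plugin}
C\max_a\big\|e^{s\widehat Q(a)}-e^{sQ(a)}\big\|+1/n.
\end{equation}
We make no claim about the computational cost of this estimator.

\section{Theoretical properties}

All upper bounds in the three theorems below are attained by the estimator
of Section 3.

\subsection{Target spacings of at least the shortest study gap}

\begin{theorem}\label{thm:long}
Assume (A1)--(A3). If $s>\delta$, then $R_n\asymp n^{-1/2}$. If
$s=\delta>0$, then $R_n\asymp(\log n/n)^{1/2}$.
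\end{theorem}

The spacing $s$ may exceed every gap in the study, and the transition rates
may be arbitrarily large. In particular, if $\delta=0$, every fixed spacing
admits root-$n$ estimation.

\subsection{Target spacings below the shortest study gap}

For $0<s<\delta$ define
\[
\alpha\triangleq s/\delta,\qquad
\kappa\triangleq K-2+\alpha\left(K-\tfrac12\right).
\]

\begin{theorem}\label{thm:short}
Assume (A1)--(A3) and $0<s<\delta$. Then
\[
c\,n^{-\alpha/2}(\log n)^{(K-2)(1-\alpha)+\alpha/2}
\ \le\ R_n\ \le\ C\,n^{-\alpha/2}(\log n)^{\kappa}.
\]
\end{theorem}

The power of $n$ has a simple explanation. A transient treatment effect that
decays like $e^{-\lambda t}$ is lost in the sampling noise when
$e^{-\lambda\delta}$ is about $n^{-1/2}$. At time $s$ its size is still about
$n^{-\alpha/2}$.

\begin{remark}\label{rem:compact}
These results concern uniformity in $\mathbf Q$, so they do not contradict
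the pointwise theory of \citet{xu2020}. Suppose that $\delta=1>s$ and that
all exit rates are known to be at most $\bar q\ge2$. For fixed $\bar q$, both
minimax risks are $O(n^{-1/2})$. However, they are at least
\[
c\min\big\{e^{(1-\alpha)\bar q}\,n^{-1/2},\ n^{-\alpha/2}\big\},
\]
with $c$ independent of $\bar q$. Compactness thus restores the root-$n$
rate only with a constant that is exponential in $\bar q$. All of our lower
bounds use generators whose off-diagonal entries are positive and
$O(\log n)$.
\end{remark}

\subsection{The exact rate and equal sums of powers}

For $K\ge3$ let $m=\lfloor(K-1)/2\rfloor$. Let $\tau_K$ be the largest
integer $\tau$ for which there are two different $m$-element sets
$\{a_1,\ldots,a_m\}$ and $\{b_1,\ldots,b_m\}$ of positive integers with
\begin{equation}\label{eq:pte}
\sum_{k=1}^m a_k^{2i}=\sum_{k=1}^m b_k^{2i}
\qquad\text{for all }1\le i<\tau .
\end{equation}
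Put $\tau_2=0$. The first $m$ power sums determine a set of $m$ numbers, so
$1\le\tau_K\le m$ for $K\ge3$. Hence $2\tau_K\le K-1$. Equality means that $K$
is odd and that the sets $\{\pm a_k\}$ and $\{\pm b_k\}$, each of size $K-1$,
have equal power sums of every degree up to $K-2$. Such a pair is an
\emph{ideal symmetric solution} of the Prouhet--Tarry--Escott problem, here
with distinct entries.

\begin{theorem}\label{thm:pte}
Assume (A1)--(A3) and $0<s<\delta$.
\begin{enumerate}
\item For each $K\ge3$ there is a finite set $\mathcal E_K\subset(0,1)$,
depending only on $K$, such that for $\alpha\notin\mathcal E_K$,
\[
R_n\ge c\,n^{-\alpha/2}(\log n)^{K-2+\alpha(2\tau_K+1/2)}.
\]
\item If $K\ge2$ and $2\tau_K<K-1$, then
$R_n=o\{n^{-\alpha/2}(\log n)^\kappa\}$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:short}, this gives the characterization.

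\begin{corollary}\label{cor:iff}
Assume (A1)--(A3), $0<s<\delta$, $K\ge3$, and $\alpha\notin\mathcal E_K$. Then
\[
R_n\asymp n^{-\alpha/2}(\log n)^\kappa
\quad\text{if and only if}\quad 2\tau_K=K-1.
\]
\end{corollary}

Table \ref{tab:pte} shows that the condition holds for $K=3,5,\ldots,13$. It
fails for every even $K$. To our knowledge no ideal solution of size greater
than twelve has been found \citep[see][]{coppersmith2024}, so the question is
open for odd $K\ge15$.

\begin{table}[ht]
\centering
\begin{tabular}{rll}
\hline
$K$ & $a_1,\ldots,a_m$ & $b_1,\ldots,b_m$\\
\hline
3 & 1 & 3\\
5 & 3, 11 & 7, 9\\
7 & 4, 9, 13 & 1, 11, 12\\
9 & 2, 16, 21, 25 & 5, 14, 23, 24\\
11 & 99, 100, 188, 301, 313 & 71, 131, 180, 307, 308\\
13 & 22, 61, 86, 127, 140, 151 & 35, 47, 94, 121, 146, 148\\
\hline
\end{tabular}
\caption{Known solutions of \eqref{eq:pte} with $\tau=m$. See
\citet{borwein2003} and \citet{coppersmith2024} for their history. The last
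is due to Kuosa, Meyrignac, and Chen.}
\label{tab:pte}
\end{table}

\section{Case study: five latent states}

The model of bipolar disorder in \citet{xu2020} has five mood states. For
five states, and also for three, no value of $\alpha$ is exceptional.

\begin{corollary}\label{cor:five}
Assume (A1)--(A3) and $0<s<\delta$. Then
\[
R_n\asymp n^{-\alpha/2}(\log n)^{3+9\alpha/2}\quad\text{if }K=5,
\qquad
R_n\asymp n^{-\alpha/2}(\log n)^{1+5\alpha/2}\quad\text{if }K=3.
\]
\end{corollary}

For example, if study visits are at least two weeks apart and the regime
will be used weekly, the rate for five states is $n^{-1/4}(\log n)^{21/4}$.
This is an asymptotic order; we have not optimized the constants.

The least favorable pair is explicit. Take $\delta=1$,
$\lambda=\lambda^*\sim\frac12\log n$, and let $\Lambda$ be a small multiple of
$\lambda$. The two generators share a stationary law. On the row vectors
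that sum to zero they act as
\[
-\lambda I+
\begin{pmatrix}
0&\Lambda&0&0\\
0&0&\Lambda&0\\
0&0&0&\Lambda\\
-\beta\omega^4\Lambda^{-3}&0&-130\,\omega^2\Lambda^{-1}&0
\end{pmatrix},
\qquad \beta=33^2\ \text{ or }\ \beta=63^2,
\]
where $\omega$ is an integer multiple of $\pi$ chosen according to $\alpha$.
The eigenvalues are $-\lambda\pm3\omega\mathrm i$, $-\lambda\pm11\omega\mathrm i$
in one case and $-\lambda\pm7\omega\mathrm i$, $-\lambda\pm9\omega\mathrm i$ in
the other. The transition matrices at time one therefore coincide. Because
$3^2+11^2=7^2+9^2=130$, the displayed matrices differ only in the corner, by
$O(\lambda^{-3})$, so slightly longer gaps also carry little information. At
time $\alpha$, however, the transition matrices differ by order
$\lambda^3e^{-\alpha\lambda}$.

\section{Conclusions}

Under (A1)--(A3), the latent-state model supports uniform root-$n$
extrapolation to every spacing above the shortest study gap, and to no other.
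Below that gap, the exponent of the rate is proportional to the target
spacing. A study intended to inform intensive monitoring should therefore
include, with positive probability, gaps shorter than those planned for
practice.

We have not determined the exact logarithmic factor when $2\tau_K<K-1$. For
$K=4,6,\ldots,14$ and $\alpha\notin\mathcal E_K$, Theorem \ref{thm:pte} and
Table \ref{tab:pte} place it between $(\log n)^{\kappa-\alpha}$ and
$o\{(\log n)^\kappa\}$. Our lower bounds continue to hold when the measurement
model must also be estimated, but matching upper bounds for that case are not
proved here.

\section*{Appendix I: Upper bounds}

We use one result on spectra \citep{dmitriev1946,runnenburg1962}: every
eigenvalue $z$ of a $K\times K$ generator satisfies $\Re z\le0$ and
$|\Im z|\le\cot(\pi/K)|\Re z|$. Since $\sin(\pi/K)\ge2/K$, this gives
\begin{equation}\label{eq:sector}
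|z|\le K|\Re z|/2 .
\end{equation}

Fix generators $Q,Q'$. Given $\lambda$, put $h=1/(2K\lambda)$, $P=e^{hQ}$,
$P'=e^{hQ'}$, and
\[
\chi(\xi)\triangleq\det(\xi-P)\det(\xi-P')
=(\xi-1)^2\prod_{i=1}^{2r}(\xi-\zeta_i),\qquad|\zeta_i|\le1 .
\]
Let $\Omega$ be a finite union of open discs whose boundary contains no zero
of $\chi$. Write $\Pi_\Omega$ and $\Pi'_\Omega$ for the spectral projections
of $P$ and $P'$ onto their eigenvalues in $\Omega$.

\begin{alemma}\label{lem:contour}
\begin{enumerate}
\item If $\Omega\subset\{|\xi|\le e^{-h\nu}\}$ and $0\le h\nu\le1$, then
\[
\|e^{sQ}\Pi_\Omega\|\le Ce^{-s\nu}\oint_{\partial\Omega}
\frac{|d\xi|}{|\det(\xi-P)|},
\]
and likewise for $Q'$.
\item Suppose that $\Omega\subset\{|\xi-1|<0.8\}$, and that every eigenvalue
$z$ of $Q$ or $Q'$ with $e^{hz}\in\Omega$ has $|hz|\le1/2$. Then for every
entire function $f$, with $\log$ the principal branch,
\[
\|f(Q)\Pi_\Omega-f(Q')\Pi'_\Omega\|\le C\,d_\lambda(Q,Q')
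\oint_{\partial\Omega}
\frac{|f(h^{-1}\log\xi)|\,|\xi|^{-\delta/h}}{|\chi(\xi)|}\,|d\xi| .
\]
\end{enumerate}
The constants depend only on $K$.
\end{alemma}

\begin{proof}
For part 1 let $N=\lfloor s/h\rfloor$. As $e^{(s-Nh)Q}$ is stochastic, it
suffices to bound
$P^N\Pi_\Omega=(2\pi\mathrm i)^{-1}\oint_{\partial\Omega}\xi^N(\xi-P)^{-1}d\xi$.
On the contour $|\xi|^N\le e^{1-s\nu}$, and Cramer's rule gives
$\|(\xi-P)^{-1}\|\le C/|\det(\xi-P)|$.

For part 2 let $\varphi(x)=(e^x-1)/x$, so that
$m_k^\lambda(Q)=P^k\varphi(hQ)e^{\delta Q}$. The function
$F(\xi)=f(h^{-1}\log\xi)\,\xi^{-\delta/h}/\varphi(\log\xi)$ is holomorphic on
$|\xi-1|<1$. Define
\[
q(\zeta)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}
\frac{F(\xi)}{\chi(\xi)}\,\frac{\chi(\xi)-\chi(\zeta)}{\xi-\zeta}\,d\xi
=\sum_{k=0}^{2K-1}q_k\zeta^k .
\]
The coefficients of $\chi$ are bounded, and so is $1/\varphi(\log\xi)$ on
$|\xi-1|\le0.8$. Hence each $|q_k|$ is at most $C$ times the integral in the
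statement. Since $\chi(P)=0$,
\[
q(P)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}F(\xi)(\xi-P)^{-1}d\xi .
\]
On the range of $\Pi_\Omega$ we have $\log P=hQ$, because $|hz|\le1/2$ there.
Therefore
$\sum_kq_km_k^\lambda(Q)=q(P)\varphi(hQ)e^{\delta Q}=f(Q)\Pi_\Omega$.
The same identity holds for $Q'$, with the same coefficients. Subtract the
two identities.
\end{proof}

Note that $|hz|\le1/2$ implies $|e^{hz}-1|<0.65$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:long}]
Call $-\Re z$ the decay rate of an eigenvalue $z$ of $Q$ or $Q'$. There are at
most $2K$ decay rates, so we can choose $\nu_i\in[\lambda_i,3\lambda_i/2]$ at
distance at least $\lambda_i/(10K)$ from all of them. Let group $0$ consist
of the eigenvalues with decay rate below $\nu_0$. For $1\le i\le i_n$, let
group $i$ consist of those with decay rate in $(\nu_{i-1},\nu_i)$.

For group $i$ take $\lambda=\lambda_i$. By \eqref{eq:sector}, its members have
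$|hz|\le1/2$. There is a $c_1\in(0,0.2)$, depending only on $K$, such that all
zeros of $\chi$ are at distance at least $c_1$ from the circle
$|\xi|=e^{-h\nu_i}$ and, if $i\ge1$, from the circle $|\xi|=e^{-h\nu_{i-1}}$.
Let $\Omega$ be the union of the discs of radius $c_1/2$ about the points
$e^{hz}$ of the group. On $\partial\Omega$ we have $|\chi|\ge c$. We also have
$|\xi|^{(s-\delta)/h}\le Ce^{-(s-\delta)\lambda_i/2}$ there: for $i\ge1$ because
$\nu_{i-1}\ge\lambda_i/2$, and for $i=0$ because $h$ is a constant. Apply part 2
of Lemma \ref{lem:contour} with $f(z)=e^{sz}$.

For the remaining eigenvalues apply part 1, with $\lambda=\lambda_{i_n}$ and
$\Omega=\{|\xi|<e^{-h\nu_{i_n}}\}$. Adding the pieces gives
\[
\|e^{sQ}-e^{sQ'}\|\le \frac Cn+
C\sum_{i=0}^{i_n}e^{-(s-\delta)\lambda_i/2}\,d_{\lambda_i}(Q,Q').
\]
Take $Q=Q(a)$ and $Q'=\widehat Q(a)$. By the triangle inequality, the sum is
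at most $1/n$ plus twice the criterion at $Q(a)$. Thus \eqref{eq:noise} and
\eqref{eq:plugin} give
\[
R_n\le Cn^{-1/2}\sum_{i=0}^{i_n}e^{-(s-\delta)\lambda_i/2}\lambda_i^{1/2}.
\]
The sum is bounded if $s>\delta$, and is $O\{(\log n)^{1/2}\}$ if $s=\delta$.
\end{proof}

For the rest of this appendix, $\delta=1$ and $s=\alpha\in(0,1)$.

\begin{alemma}\label{lem:back}
Let $\lambda$ exceed a sufficiently large constant, and let
$0\le x\le\lambda/2$. There is a $\xi\in\mathbb C$ such that
\begin{equation}\label{eq:back}
\|e^{\alpha Q}-e^{\alpha Q'}\|\le C\lambda^{r-1}e^{-\alpha\lambda}
\Big[e^{-\alpha x}+\lambda^re^\lambda\,d_\lambda(Q,Q')
\big\{\lambda^{-1}+\Theta(\xi)\big\}\Big],
\end{equation}
where
\[
\Theta(\xi)\triangleq\big(|\xi|e^{h\lambda}\big)^{-(1-\alpha)/h}
\prod_{i=1}^{2r}\frac h{|\xi-\zeta_i|}.
\]
The first factor of $\Theta(\xi)$ is at most $Ce^{(1-\alpha)x}$, and each of
the other $2r$ factors is at most one. The constants do not depend on
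$\lambda$ or $x$.
\end{alemma}

\begin{proof}
Put $\nu=\lambda+x$. Among the $2K+1$ radii $e^{-h\nu}-4hi$, $0\le i\le2K$,
choose $\varrho$ so that no zero of $\chi$ has modulus in
$(\varrho-2h,\varrho+2h)$. Then $\varrho^{-1/h}\le Ce^\nu$. Let $\Omega_-$ be
the union of the discs of radius $h$ about the zeros of modulus less than
$\varrho$, and let $\Omega_+$ be the corresponding union for the other zeros.
Both boundaries have length at most $Ch$, and both stay at distance at least
$h$ from every zero.

On $\partial\Omega_-$ we have $|\xi|\le e^{-h\nu}\le e^{-1/(2K)}$. Hence
$|\xi-1|\ge c$ and $|\det(\xi-P)|\ge ch^r$, and likewise for $P'$. By part 1 of
Lemma \ref{lem:contour}, the eigenvalues in $\Omega_-$ contribute at most
$C\lambda^{r-1}e^{-\alpha\nu}$. This is the first term of \eqref{eq:back}.

An eigenvalue $z$ with $e^{hz}\in\Omega_+$ has $-\Re z\le\nu+C\le2\lambda$, so
$|hz|\le1/2$ by \eqref{eq:sector}. Thus part 2 of Lemma \ref{lem:contour}
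applies to $\Omega_+$ and $f(z)=e^{\alpha z}$. Its integrand is
$|\xi|^{-(1-\alpha)/h}/|\chi(\xi)|$. If $|\xi|\ge e^{-h\lambda/2}$, the
integrand is at most
\[
C\lambda^{2r+2}e^{(1-\alpha)\lambda/2}\le C\lambda^{2r-1}e^{(1-\alpha)\lambda}.
\]
Otherwise $|\xi-1|\ge c$, and the integrand is at most
$C\lambda^{2r}e^{(1-\alpha)\lambda}\Theta(\xi)$. Let $\xi$ maximize $\Theta$ on
$\partial\Omega_+$, and multiply by the length $Ch$. This gives the second
term of \eqref{eq:back}. The bounds on the factors of $\Theta$ follow from
$|\xi|\ge\varrho$ and $|\xi-\zeta_i|\ge h$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:short} and
Remark \ref{rem:compact}]
Take $\lambda=\lambda^*$, so that $(\lambda/n)^{1/2}=\lambda^{-r}e^{-\lambda}$
and
\[
\rho_n\triangleq\lambda^{r-1}e^{-\alpha\lambda}
=n^{-\alpha/2}\lambda^\kappa\asymp n^{-\alpha/2}(\log n)^\kappa .
\]
Let $Z_a=\lambda^re^\lambda d_\lambda\{Q(a),\widehat Q(a)\}$. Since
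$d_\lambda\{Q(a),\widehat Q(a)\}\le2\widehat d_{\lambda,a}\{Q(a)\}+1/n$,
inequality \eqref{eq:noise} and Lemma \ref{lem:back} with $x=0$ give
\begin{equation}\label{eq:Z}
\E Z_a^2\le C,\qquad
\big\|e^{\alpha Q(a)}-e^{\alpha\widehat Q(a)}\big\|\le C\rho_n(1+Z_a).
\end{equation}
By \eqref{eq:plugin}, $R_n\le C\rho_n$.

If all exit rates are at most $\bar q$, then all decay rates are at most
$2\bar q$. Minimize $\widehat d_{\lambda,a}$ within this class, for a fixed
large $\lambda>2\bar q$. Then $\Omega_-$ is empty, the first term of
\eqref{eq:back} is absent, and the risk is $O(n^{-1/2})$.
\end{proof}

\section*{Appendix II: Lower bounds}

Let $V[Q]$ be the value when the generator $Q$ is in force at all times.

\begin{alemma}\label{lem:two}
Let $Q,Q'$ be generators, and put
\[
\mathcal I=\max_{k,\ell}\int
\frac{(e^{tQ}-e^{tQ'})_{k\ell}^2}
{\min\{(e^{tQ})_{k\ell},(e^{tQ'})_{k\ell}\}}\,g(t)\,dt .
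\]
Then
$R_n\ge\frac14e^{-Cn\mathcal I}
\big\{|V[Q]-V[Q']|-C\|e^{sQ}-e^{sQ'}\|^2\big\}$.
\end{alemma}

\begin{proof}
For $R_n^{\mathrm{val}}$, compare the parameters $(Q,\ldots,Q)$ and
$(Q',\ldots,Q')$. The two losses of any estimate sum to at least
$|V[Q]-V[Q']|$.

For $R_n^{\mathrm{reg}}$, compare $(Q,Q',\ldots,Q')$ and $(Q',Q,\ldots,Q)$.
Both optimal values are at least $\max(V[Q],V[Q'])$. At the midpoint of the
two families of transition matrices all treatments coincide, so all regimes
have the same value $\bar v$. By Lemma \ref{lem:value}, the two values of any
regime sum to $2\bar v+O(\|e^{sQ}-e^{sQ'}\|^2)$. For the regime that always
gives treatment 1, this sum is $V[Q]+V[Q']$. Hence the two losses of any
regime sum to at least the quantity in braces.

In either comparison, reveal $M^1,\ldots,M^J$. Use the chain rule for
Kullback--Leibler divergence, and bound each conditional divergence by the
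chi-square divergence. This shows that the laws $\mathbb P,\mathbb P'$ of the
data have $\mathrm{KL}(\mathbb P,\mathbb P')\le nJK\mathcal I$. The claim
follows from
$\int\min(d\mathbb P,d\mathbb P')\ge\frac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb P')\}$
\citep[Lemma 2.6]{tsybakov2009}.
\end{proof}

We next embed arbitrary matrices in generators. Let $\mathcal Z$ be the
space of row vectors whose entries sum to zero. As $u$ is nonconstant,
$\mathcal Z$ has a basis $v_1,\ldots,v_r$ with $v_iu>0$ for all $i$. Scale
$v_1$ so that the probability vector $\varpi\triangleq\mu-v_1$ is positive.
For a real $r\times r$ matrix $D$, define the $K\times K$ matrix $W(D)$ by
$\varpi W(D)=0$ and $v_iW(D)=\sum_jD_{ij}v_j$. With $\one$ the column of ones,
put
\[
Q_{\lambda,D}\triangleq-\lambda(I-\one\varpi)+W(D).
\]
Its rows sum to zero. There is a $c_0\in(0,1/2)$ such that all of its
off-diagonal entries are positive whenever $\|D\|\le c_0\lambda$. Checking on
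the basis $\varpi,v_1,\ldots,v_r$ shows that
\begin{equation}\label{eq:embed}
e^{tQ_{\lambda,D}}=\one\varpi+e^{-\lambda t}W(e^{tD}),
\qquad
V[Q_{\lambda,D}]=\frac{\varpi u}{1-\gamma}
+\sum_{j\ge0}\gamma^jv_1\big\{e^{-\lambda s}W(e^{sD})\big\}^ju .
\end{equation}

\begin{proof}[Proof of the lower bounds for $s>\delta$ and in
Remark \ref{rem:compact}]
Compare $Q_{\lambda,0}$ and $Q_{\lambda+\sigma,0}$, where $\lambda\ge1$ and
$0<\sigma\le1$. The series in \eqref{eq:embed} equals
$v_1u/(1-\gamma e^{-\lambda s})$. Thus the two values, and also the two
transition matrices at time $s$, differ by an amount of order
$\sigma e^{-\lambda s}$. Moreover,
\[
\mathcal I\le C\sigma^2\int\frac{t^2e^{-2\lambda t}}{1-e^{-t}}\,g(t)\,dt .
\]
For Theorem \ref{thm:long}, take $\lambda=1$ and $\sigma=n^{-1/2}$. For the
remark, $\delta=1$ gives $\mathcal I\le C\sigma^2e^{-2\lambda}$; take
$\lambda=\min(\bar q-1,\frac12\log n)$ and $\sigma=e^\lambda n^{-1/2}$. In both
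cases $n\mathcal I\le C$, and Lemma \ref{lem:two} applies.
\end{proof}

From now on $\delta=1$ and $s=\alpha\in(0,1]$. Let $G,G'$ be fixed real
$r\times r$ matrices with ones on the superdiagonal and zeros above it.
Put $\Lambda=c_0\lambda/2$ and
\[
D_{ij}=\Lambda^{j-i}G_{ij},\qquad D'_{ij}=\Lambda^{j-i}G'_{ij},\qquad
\psi(t)\triangleq(e^{tG}-e^{tG'})_{1r}.
\]
For large $\lambda$ we have $\|D\|,\|D'\|\le c_0\lambda$. Since $D$ is a
diagonal conjugate of $G$, $(e^{tD})_{ij}=\Lambda^{j-i}(e^{tG})_{ij}$.

\begin{alemma}\label{lem:lower}
Suppose that $\psi(\alpha)\ne0$, and that $\lambda\to\infty$ with $n$ in such
a way that
\begin{equation}\label{eq:info}
n\int_1^\infty e^{-2\lambda t}\|e^{tD}-e^{tD'}\|^2dt\le C .
\end{equation}
Then $R_n\ge c\lambda^{r-1}e^{-\alpha\lambda}$.
\end{alemma}

\begin{proof}
Take $Q=Q_{\lambda,D}$ and $Q'=Q_{\lambda,D'}$. For $t\ge1$ their exponentials
are within $Ce^{-\lambda/2}$ of $\one\varpi$, so the entries are bounded away
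from zero. As $g$ is bounded, \eqref{eq:info} gives $n\mathcal I\le C$. Put
$\rho=\lambda^{r-1}e^{-\alpha\lambda}$, which tends to zero. The matrices in
braces in \eqref{eq:embed} have norm $O(\rho)$. Hence
$\|e^{\alpha Q}-e^{\alpha Q'}\|=O(\rho)$ and
\begin{align*}
V[Q]-V[Q']
&=\gamma e^{-\alpha\lambda}\sum_{j=1}^r
\Lambda^{j-1}(e^{\alpha G}-e^{\alpha G'})_{1j}\,v_ju+O(\rho^2)\\
&=\gamma e^{-\alpha\lambda}\Lambda^{r-1}\{\psi(\alpha)\,v_ru+o(1)\}.
\end{align*}
Apply Lemma \ref{lem:two}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:short} and for
$s=\delta$]
Let $G$ vanish off the superdiagonal, and let $G'=G-I$. Then
$\psi(t)=(1-e^{-t})t^{r-1}/(r-1)!$, which is positive for $t>0$. For $t\ge1$
we have $\|e^{tD}-e^{tD'}\|\le C(\lambda t)^{r-1}$, so the integral in
\eqref{eq:info} is at most $Ce^{-2\lambda}\lambda^{2r-3}$. Choose
$\lambda\sim\frac12\log n$ with $n=e^{2\lambda}\lambda^{3-2r}$. Then
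\[
\lambda^{r-1}e^{-\alpha\lambda}
=n^{-\alpha/2}\lambda^{(r-1)(1-\alpha)+\alpha/2}.
\]
Lemma \ref{lem:lower} gives the bound in Theorem \ref{thm:short}. The case
$\alpha=1$ completes Theorem \ref{thm:long}.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{thm:pte}]
Take a solution of \eqref{eq:pte} with $\tau=\tau_K$. Set $\omega=2\pi$ and
\[
p_a(z)=z^{r-2m}\prod_{k=1}^m(z^2+\omega^2a_k^2),\qquad
p_b(z)=z^{r-2m}\prod_{k=1}^m(z^2+\omega^2b_k^2).
\]
Let $G$ and $G'$ be the companion matrices of $p_a$ and $p_b$. Thus they have
ones on the superdiagonal, their $(r,j)$ entries are minus the coefficients
of $z^{j-1}$, and all other entries vanish. Each has simple eigenvalues in
$2\pi\mathrm i\mathbb Z$, so $e^D=e^{D'}=I$.

By Newton's identities, $p_a-p_b$ has degree at most $r-2\tau$. Hence $G-G'$
is supported on the entries $(r,j)$ with $j\le r-2\tau+1$, and
$\|D-D'\|\le C\lambda^{1-2\tau}$. For $y\ge0$, Duhamel's formula gives
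\[
\|e^{(1+y)D}-e^{(1+y)D'}\|=\|e^{yD}-e^{yD'}\|
\le y\,e^{\lambda y/2}\|D-D'\| .
\]
The integral in \eqref{eq:info} is therefore at most
\[
Ce^{-2\lambda}\lambda^{2-4\tau}\int_0^\infty y^2e^{-\lambda y}dy
\le Ce^{-2\lambda}\lambda^{-4\tau-1}.
\]
Choose $\lambda$ with $n=e^{2\lambda}\lambda^{4\tau+1}$. Then
$\lambda^{r-1}e^{-\alpha\lambda}=n^{-\alpha/2}\lambda^{K-2+\alpha(2\tau+1/2)}$.

The $(1,r)$ entry of $(z-G)^{-1}$ is $1/p_a(z)$, so the Laplace transform of
$\psi$ is $1/p_a-1/p_b$, which is not zero. Thus $\psi$ is a nonzero entire
function. Let $\mathcal E_K$ be its finite set of zeros in $(0,1)$, and apply
Lemma \ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:five}]
The upper bounds are those of Theorem \ref{thm:short}. The solutions in
Table \ref{tab:pte} for $K=3$ and $K=5$ consist of odd integers, and $r$ is
even. In the preceding proof we may therefore take $\omega=j\pi$ for any
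integer $j\ge1$, because then $e^D=e^{D'}=(-1)^jI$. It remains to choose $j$
with $\psi(\alpha)\ne0$.

For $K=3$ and $j=1$,
$\pi\psi(\alpha)=\sin\pi\alpha-\frac13\sin3\pi\alpha=\frac43\sin^3\pi\alpha>0$.
For $K=5$, partial fractions give $\psi(\alpha)=\omega^{-3}S(j\pi\alpha)$, where
\[
S(\theta)=\frac{\sin3\theta}{336}-\frac{\sin7\theta}{224}
+\frac{\sin9\theta}{288}-\frac{\sin11\theta}{1232}.
\]
Suppose that $S(j\pi\alpha)=0$ for all $j\ge1$. As $\alpha$ is not an integer,
$y=e^{\mathrm ik\pi\alpha}$ is nonreal for $k=3$ or $k=7$. Distinct geometric
sequences are linearly independent, so the total coefficient of $y^j$ in
$S(j\pi\alpha)$ vanishes. Hence a nonempty signed sum of distinct members of
$\{1/336,1/224,1/288,1/1232\}$ is zero. Only $1232$ is divisible by $11$, so
that term is absent. Of the remaining denominators only $288$ is divisible by
$9$, so that term is absent too. The last two terms have different absolute
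values, which is a contradiction.
\end{proof}

\section*{Appendix III: Necessity of the Diophantine condition}

Let $\delta=1$ and $0<\alpha<1$. We show that generators which nearly attain
the bound of Lemma \ref{lem:back} produce an integer solution of
\eqref{eq:pte} in the limit.

\begin{alemma}\label{lem:rigid}
Suppose that along a sequence $\lambda\to\infty$ there are generators $Q,Q'$
with
\begin{equation}\label{eq:extremal}
d_\lambda(Q,Q')=O(\lambda^{-r}e^{-\lambda}),\qquad
\|e^{\alpha Q}-e^{\alpha Q'}\|\ge\epsilon\lambda^{r-1}e^{-\alpha\lambda},
\end{equation}
for a fixed $\epsilon>0$. Then $2\tau_K=K-1$.
\end{alemma}

\begin{proof}
In this proof constants may depend on the sequence.

\emph{Step 1: the eigenvalues form one cluster.}
In \eqref{eq:back}, fix $x$ so large that $Ce^{-\alpha x}\le\epsilon/2$. By
\eqref{eq:extremal}, $\Theta(\xi)$ is then bounded away from zero for large
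$\lambda$. Each factor of $\Theta(\xi)$ is bounded above, so each is also
bounded away from zero. Thus
\[
h^{-1}\log|\xi|=-\lambda+O(1),\qquad\zeta_i=\xi+O(h),\quad i=1,\ldots,2r.
\]
Write $\zeta_i=e^{hz_i}$, where the $z_i$ are the eigenvalues of $Q$ and $Q'$
after one zero has been removed from each. Then $\Re z_i=-\lambda+O(1)$, and
$|hz_i|\le1/2$ by \eqref{eq:sector}. The $\zeta_i$ are closed under
conjugation, so $\Im\zeta_i=O(h)$ and hence $\Im z_i=O(1)$. We conclude that
$z_i=-\lambda+O(1)$ for all $i$. In particular, $Q$ and $Q'$ have unique
stationary laws $\varpi$ and $\varpi'$. Also
$\|Q\|\le2|\operatorname{tr}Q|=O(\lambda)$, and likewise for $Q'$.

\emph{Step 2: contact at time one.}
Apply part 2 of Lemma \ref{lem:contour} with $\Omega=\{|\xi-1|<0.8\}$, first
to $f(z)=e^z$ and then to $f(z)=ze^z$. Apply it once more to $f(z)=e^z$ and
the disc about $1$ of radius $\{1-e^{-1/(2K)}\}/2$, which contains no $\zeta_i$.
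In each case $|\chi|\ge c$ on the contour. This gives
\[
\|e^Q-e^{Q'}\|+\lambda^{-1}\|Qe^Q-Q'e^{Q'}\|+\|\varpi-\varpi'\|
=O(\lambda^{-r}e^{-\lambda}).
\]
Both generators preserve the space $\mathcal Z$ of row vectors that sum to
zero. Let $D$ and $D'$ be the real $r\times r$ matrices of $Q+\lambda I$ and
$Q'+\lambda I$ on $\mathcal Z$, in a fixed basis. They have norm $O(\lambda)$
and bounded eigenvalues. The last display gives $e^D-e^{D'}=O(\lambda^{-r})$
and $e^DD-e^{D'}D'=O(\lambda^{1-r})$. Since
$e^D(D-D')=(e^DD-e^{D'}D')-(e^D-e^{D'})D'$, we have
\begin{equation}\label{eq:contact}
\|e^D-e^{D'}\|=O(\lambda^{-r}),\qquad
\|e^D(D-D')\|=O(\lambda^{1-r}).
\end{equation}
Furthermore,
$\varpi(e^{\alpha Q}-e^{\alpha Q'})=(\varpi-\varpi')(I-e^{\alpha Q'})
=o(\lambda^{r-1}e^{-\alpha\lambda})$. Every coordinate row vector is $\varpi$
plus a bounded element of $\mathcal Z$. Thus \eqref{eq:extremal} implies
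\begin{equation}\label{eq:large}
\|e^{\alpha D}-e^{\alpha D'}\|\ge c\lambda^{r-1}.
\end{equation}

\emph{Step 3: a rescaled limit.}
Conjugate $D$ and $D'$ by the same unitary matrix, chosen to make $D$ upper
triangular. This changes norms by bounded factors. For any matrix $N$ put
$\widetilde N_{ij}=\lambda^{i-j}N_{ij}$; this map is a similarity. The matrices
$\widetilde D$ are bounded, and their entries above the superdiagonal tend to
zero. By \eqref{eq:contact}, the $(i,j)$ entry of
$e^{\widetilde D}(\widetilde D-\widetilde D')$ is $O(\lambda^{i-j+1-r})$. It is
therefore bounded, and it tends to zero unless $(i,j)=(r,1)$. As
$e^{-\widetilde D}$ is bounded, so is $\widetilde D'$. Also
$e^{\widetilde D}-e^{\widetilde D'}=O(\lambda^{-1})$.

Pass to a subsequence on which $\widetilde D\to G$ and $\widetilde D'\to G'$.
Then $G$ is upper bidiagonal and, for some $\beta\in\mathbb C$,
\[
E\triangleq e^G=e^{G'},\qquad E(G-G')=\beta\,e_re_1^\T .
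\]
The $(i,j)$ entry of $e^{\alpha D}-e^{\alpha D'}$ is $\lambda^{j-i}$ times a
convergent quantity. Only the $(1,r)$ entry can account for
\eqref{eq:large}, so
\begin{equation}\label{eq:corner}
(e^{\alpha G}-e^{\alpha G'})_{1r}\ne0 .
\end{equation}
In particular $G\ne G'$ and $\beta\ne0$.

\emph{Step 4: the common exponential is scalar.}
The matrix $E$ commutes with $G$ and $G'$, and hence with $e_re_1^\T$.
Applying both products to $e_1$ gives $Ee_r=E_{11}e_r$. Consequently
$G-G'=\beta' e_re_1^\T$ with $\beta'\ne0$. If $G_{i,i+1}=0$ for some $i$, then
$G$ and $G'$ both vanish on the block formed by rows $1,\ldots,i$ and columns
$i+1,\ldots,r$. So do their exponentials, contrary to \eqref{eq:corner}.
All superdiagonal entries are therefore nonzero, and $e_r$ is a cyclic vector
for both $G$ and $G'$. Since $EG^ke_r=E_{11}G^ke_r$ for all $k$, we obtain
$E=E_{11}I$.

\emph{Step 5: the integers.}
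A matrix with a scalar exponential is diagonalizable, and a diagonalizable
matrix with a cyclic vector has simple eigenvalues. This applies to $G$ and
$G'$. Expanding the determinant in the corner entry gives
\begin{equation}\label{eq:const}
\det(z-G')-\det(z-G)=\beta'\prod_{i=1}^{r-1}G_{i,i+1}.
\end{equation}
The right side is a nonzero constant, so the two spectra are disjoint. Both
characteristic polynomials are limits of real polynomials, so each spectrum
is closed under conjugation. Every eigenvalue has exponential $E_{11}$.
It follows that $E_{11}$ is real and that every eigenvalue lies in
$x_0+\pi\mathrm i\mathbb Z$, where $x_0=\log|E_{11}|$.

If $r$ were odd, both spectra would contain the real point $x_0$, which is
impossible. Thus $r=2m$. A simple spectrum of even size that is closed under
conjugation cannot have exactly one real point, so neither spectrum contains
$x_0$. The spectra are therefore $\{x_0\pm\pi\mathrm ia_k\}$ and
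$\{x_0\pm\pi\mathrm ib_k\}$, for disjoint $m$-element sets of positive
integers. By \eqref{eq:const}, $\prod_k(y+a_k^2)-\prod_k(y+b_k^2)$ is constant
in $y$. Newton's identities now give \eqref{eq:pte} with $\tau=m$, so
$2\tau_K=K-1$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:pte}]
Suppose that $2\tau_K<K-1$, and take $\lambda=\lambda^*$. By Lemma
\ref{lem:rigid}, for each fixed $t\ge1$,
\[
\epsilon_n(t)\triangleq\rho_n^{-1}\sup\big\{\|e^{\alpha Q}-e^{\alpha Q'}\|:
d_\lambda(Q,Q')\le t\lambda^{-r}e^{-\lambda}\big\}\longrightarrow0 .
\]
By \eqref{eq:Z}, uniformly in $\mathbf Q$,
\[
\rho_n^{-1}\E\big\|e^{\alpha Q(a)}-e^{\alpha\widehat Q(a)}\big\|
\le\epsilon_n(t)+C\,\E\{(1+Z_a)1(Z_a>t)\}\le\epsilon_n(t)+C/t .
\]
Let $n\to\infty$ and then $t\to\infty$. By \eqref{eq:plugin},
$R_n=o(\rho_n)$.
\end{proof}

\end{document}
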